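# The Convergence Rate of Neural Networks Beyond Lazy Training: An Entropy Identity for Learned Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard explanation of why neural networks favor low frequencies linearizes the network at its initialization. We give a frequency analysis of the nonlinear dynamics. We consider two-layer networks with normalized first-layer weights, with both layers trained by noiseless gradient flow on uniform data on a sphere. At infinite width we prove an exact identity: the relative entropy of the units equals the time integral of the $H^1$ inner product between the output and the error. Hence, for every target, the output is on average at least as smooth as the target, however far the weights move. The identity also yields global convergence. Every spherical harmonic that is determined by its symmetries is learned at a polynomial rate, in every dimension, by every Lipschitz activation that contains its frequency. For parities of order $k\ge3$ on $\mathbb S^d$ the convergence time is of exact order $d^{k/2-1}(\log d)^{-(k-1)/2}$, whereas linearization predicts $d^{k-1}$. For ReLU-type networks of finite width $m$ we obtain squared error $m^{-\alpha}$, for any $\alpha<1$. This last result extends to generic smooth, centered targets when the initialization scale is a sufficiently large constant.

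## 1 Introduction

Basri, Jacobs, Kasten and Kritchman [7] computed how long a linearized network needs to learn each spherical harmonic. They proposed that gradient descent acts as a regularizer of the power spectrum. They also left open how much of their analysis survives outside *lazy training*, in which the weights barely move.

Once the weights move, the harmonics no longer diagonalize the dynamics. Units can gather into clusters, clusters create frequencies that the target does not contain, and the tangent kernel can degenerate. It is then unclear whether the network stays smooth, or whether it learns even a single harmonic.

We show that an exact harmonic structure survives. It appears in the entropy of the units. Let $f$ be the network, $y$ the target, and $\rho_t$ the distribution of the units at time $t$. Then, at infinite width,

$$\mathrm{KL}(\rho_t\,\|\,\rho_0)=\int_0^t\langle f,\,y-f\rangle_{H^1}.$$

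The $H^1$ inner product weights frequency $j$ by roughly $j^2$. High frequencies that are absent from the target make the right side decrease, while the left side cannot be negative. In geometric terms, such frequencies push the units apart, and on a compact sphere this cannot go on for long. We derive four consequences.

- **Smoothness.** For every target and every Lipschitz activation, the time average of $\|f\|_{H^1}^2+\|y-f\|_{H^1}^2$ is at most $\|y\|_{H^1}^2$. Width $m$ adds a correction of order $(1+t)/m$ (Theorem 1).
- **Global convergence.** A harmonic that is determined by its symmetries is learned from a standard initialization at a polynomial rate. The exponent depends only on its frequency (Theorem 2). Examples include sectoral harmonics, parities, the determinant and the permanent.
- **Finite width.** For ReLU-type activations, every harmonic and every generic smooth target has a threshold below which the loss cannot get stuck (Theorem 3). In three settings we prove unconditionally that the loss is $O(t^{-\alpha})$ up to time $t=m$, for any $\alpha<1$ (Theorem 4). Gradient flow then nearly attains the $1/m$ approximation rate of [6].
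- **A sharp convergence time.** For parities we determine the convergence time up to constants. It is smaller than the square root of the linearized prediction (Theorem 5).

We use no noise, weight decay or layerwise training. All results concern gradient flow on the population loss, with first-layer weights of unit length.

## 2 Prior Work

The preference for low frequencies was documented in [21]. Building on the linear dynamics of [2], the papers [7, 10] derive it from the eigenvalues of the tangent kernel. For the nonlinear dynamics, [25] prove that high frequencies are learned slowly. Such lower bounds do not say whether the target is eventually learned.

Feature learning in two-layer networks is described by the mean-field limit [11, 19]. Without noise, [11, 20] show that the flow reaches a global minimum *if* it converges, and they give no rate. For ReLU networks of infinite width, [12] obtain polynomial rates from a small initial loss. They assume that the measures representing the network and the target have positive densities with Sobolev bounds, and they leave the signed case open. Their units are not normalized and their rates are faster than ours. Our Theorem 3 allows both signs and assumes no regularity of the current state. [15] transfer mean-field rates to finite width when the loss decays faster than $t^{-2}$. We do not need such a hypothesis.

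Our model is the one used in [9] to study single-index targets. [18] analyze unmodified gradient descent for quartic single-index targets. For parities, there are guarantees for layerwise training [1, 5], for Langevin dynamics [23], and for joint training with the logistic loss at order two [14]. The time scale $d^{k/2-1}$ for leaving the initialization is familiar from [8, 5, 1], and our analysis of that phase follows the same mechanism. The new part is the convergence of the interacting units afterwards, to arbitrary squared error.

Entropy estimates for deterministic particle systems have several precedents. They give $H^1$ bounds for nonlocal approximations of the porous medium equation [17]. [4] apply Liouville's equation to the joint law of finitely many particles in Stein variational gradient descent, and our treatment of finite width uses the same idea. [16] prove convergence to the uniform measure for interaction kernels with nonnegative spectrum, which in our terms corresponds to a target of frequency zero. For noisy training, [24] use a different entropy argument to keep the tangent kernel well conditioned. We are not aware of earlier work that contains identity (5) or the convergence theorems we derive from it.

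## 3 Background

### 3.1 A Nonlinear Dynamics Model

Inputs are uniform on $\mathbb S^d\subset\mathbb R^{d+1}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm under the uniform probability measure, and $\nabla,\Delta$ for the spherical gradient and Laplacian. The target $y$ lies in $H^1$ and has $\|y\|=1$.

The activation $\phi:[-1,1]\to\mathbb R$ is Lipschitz and may include a fixed bias. With $\phi_w(x)=\phi(w^Tx)$, the network is

$$f=\frac1m\sum_{i=1}^m a_i\phi_{w_i}=\mathbb E[a\phi_w],\qquad a_i\in\mathbb R,\quad w_i\in\mathbb S^d. \tag{1}$$

Throughout, $\mathbb E$ denotes the average over units. The units are initialized independently from $\rho_0=\mathcal N(0,\kappa^2)\otimes\mathrm{Unif}(\mathbb S^d)$, where $\kappa\ge1$. We take $\kappa=1$ unless stated otherwise.

Let $r=y-f$ and $L=\|r\|^2$. Gradient flow on $\frac m2L$ is

$$\dot a=V(w),\qquad \dot w=a\nabla V(w),\qquad V(w)=\langle r,\phi_w\rangle. \tag{2}$$

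This is also the ordinary gradient flow of a weight-normalized network [22] initialized with unit vectors. For $m=\infty$, the average in (1) is over the law $\rho_t$ of a unit. Appendix A shows that this flow exists, is unique, and is the limit of the finite networks at each fixed time. "With high probability" means with probability tending to one as $m\to\infty$, all else being fixed.

We will use the quantities

$$D=\mathbb E[\dot a^2+|\dot w|^2],\quad A^2=\mathbb E[a^2],\quad p=\langle f,r\rangle,\quad B(t)=\max\{1,A(0)\}+\int_0^t\sqrt D.$$

Since $p=\mathbb E[aV(w)]$ and $p\le\|y\|^2/4$, differentiation and the Cauchy–Schwarz inequality give

$$\dot L=-2D,\quad \tfrac{d}{dt}A^2=2p\le\tfrac12,\quad A\le B,\quad |p|\le B\sqrt D=B\dot B,\quad B(t)\le B(0)+\sqrt{tL(0)/2}. \tag{3}$$

### 3.2 Convolution with the Activation

Let $h_j$ be the component of a function $h$ at frequency $j$, so that $-\Delta h_j=\lambda_jh_j$ with $\lambda_j=j(j+d-1)$. Put $\Lambda_j=1+\lambda_j$ and $\|h\|_{H^s}^2=\sum_j\Lambda_j^s\|h_j\|^2$. In particular $\|h\|^2_{H^1}=\|h\|^2+\|\nabla h\|^2$.

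Define $Kh(w)=\langle h,\phi_w\rangle$, so that $V=Kr$. By the Funk–Hecke theorem, $K$ multiplies every harmonic of frequency $j$ by a number $\hat\phi_j$. The network linearized at initialization learns frequency $j$ at rate $\hat\phi_j^2(1+\kappa^2\lambda_j)$.

Let $\beta=\max\{1,\|\phi_w\|_{H^1}\}$, which does not depend on $w$. The gradients of $\phi(w^Tx)$ in $w$ and in $x$ have equal length. Hence $|Kh|$ and $|\nabla Kh|$ are at most $\beta\|h\|$.

Let $X,X'$ range over the rotation fields $x_i\partial_j-x_j\partial_i$ with $i<j$, so that $\Delta=\sum X^2$. Since $K$ commutes with rotations, $X'XKh(w)=-\langle Xh,X'\phi_w\rangle$ for $h\in H^1$. This is continuous in $w$. Thus $K$ maps $H^1$ boundedly into $C^2$, and

$$-\Delta Kh(w)=\langle\nabla h,\nabla\phi_w\rangle. \tag{4}$$

In the same way, $\langle\phi_w,\phi_{w'}\rangle$ is $C^2$ in $(w,w')$. The vector field (2) is therefore $C^1$, even for ReLU.

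## 4 Harmonic Analysis of the Entropy

Equation (4) converts the divergence of the flow in weight space into a smoothness norm in input space.

**Theorem 1.** *For $m=\infty$,*

$$\mathrm{KL}(\rho_t\,\|\,\rho_0)=\int_0^t\langle f,y-f\rangle_{H^1}. \tag{5}$$

*For every width $m\le\infty$ and every $t>0$, in expectation over the initialization,*

$$\frac1t\int_0^t\Big(\|f\|_{H^1}^2+\|y-f\|_{H^1}^2\Big)\le\|y\|_{H^1}^2+\frac{\beta^2(t+4)}{2m}. \tag{6}$$

*Proof.* For later use we keep $\kappa$ general, and put $q=\kappa^{-2}\langle f,r\rangle+\langle\nabla f,\nabla r\rangle$.

Let $m=\infty$. The field (2) on $\mathbb R\times\mathbb S^d$ has divergence $a\Delta V(w)$. By Liouville's formula,

$$\log\frac{d\rho_t}{d\rho_0}\big(a(t),w(t)\big)=\frac{a(t)^2-a(0)^2}{2\kappa^2}-\int_0^ta\Delta V(w)=\int_0^ta\,\big(\kappa^{-2}V-\Delta V\big)(w).$$

Averaging over units and using (4) gives $\mathrm{KL}(\rho_t\|\rho_0)=\int_0^tq$. For $\kappa=1$ this is (5).

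For finite $m$ we apply the same formula to the joint law $P_t$ of all units. Now $V$ itself depends on unit $i$, through the term $-\frac{a_i}m\langle\phi_{w_i},\phi_w\rangle$. This term contributes $-\frac{a_i}m\|\phi_w\|^2$ to $\dot a_i$ and nothing to $\dot w_i$. By (4), its Laplacian at $w=w_i$ is $\frac{a_i}m\|\nabla\phi_w\|^2$. The divergence in the coordinates of unit $i$ is therefore

$$a_i\Delta V(w_i)-\tfrac1m\big(\|\phi_w\|^2+a_i^2\|\nabla\phi_w\|^2\big).$$

Summing over $i$, the value of $\log(dP_t/dP_0)$ at the current parameters is

$$\ell_t=m\int_0^tq+\int_0^t\big(\|\phi_w\|^2+A^2\|\nabla\phi_w\|^2\big). \tag{7}$$

Its expectation is a relative entropy, hence nonnegative. For $\kappa=1$ we have $2q=\|y\|_{H^1}^2-\|f\|_{H^1}^2-\|r\|_{H^1}^2$, and the expectation of $A(t)^2$ is at most $1+t/2$. This gives (6). For $m=\infty$, (6) follows directly from (5). ∎

At infinite width, the time-averaged energy of the output at frequencies $j$ and above is therefore at most $\|y\|_{H^1}^2/\Lambda_j$. The size of the weights alone would give only $\|f\|^2_{H^1}\le\beta^2A^2=O(1+t)$.

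The next three lemmas turn this into convergence. The first gives a form of the entropy bound that holds along individual trajectories.

**Lemma 1.** *Let $\kappa\ge1$ and $C_0=2+2\beta^2+\|y\|_{H^1}^2$. With probability at least $1-me^{-m}$,*

$$\int_0^t\langle f,r\rangle_{H^1}\ge-C_0B(t)^2\qquad\text{for all }t\le m. \tag{8}$$

*Proof.* The expectation of $e^{-\ell_t}$ is at most one. By Markov's inequality and a union bound, $\ell_N\ge-m$ for $N=1,\dots,m$ with the stated probability.

Let $N=\lceil t\rceil$. By (3), $\max\{1,A^2\}\le\frac32B(t)^2$ on $[0,N]$, so (7) gives $\int_0^Nq\ge-1-\frac32\beta^2B(t)^2$. Next, $\langle f,r\rangle_{H^1}=q+(1-\kappa^{-2})p$, and $\int_0^Np\ge-A(0)^2/2$. Finally $\langle f,r\rangle_{H^1}\le\|y\|_{H^1}^2/4$, which bounds the integral over $[t,N]$. ∎

The second lemma expresses a simple balance. If a persistent error forces the units to travel far, their motion must lower the loss.

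**Lemma 2.** *Let $\tilde B=B+b$ for a constant $b\ge0$. Suppose that $L(t_0)\le1-g$ with $g>0$, and that*

$$\int_{t_0}^{t'}L(1-L)\le M\tilde B(t')^2\qquad\text{for all }t'\in[t_0,t].$$

*Then*

$$L(t)\le\frac1g\left(\frac{2M\tilde B(t_0)^2}{t-t_0}\right)^{1/(1+2M)}.$$

*Proof.* We may assume $L(t)>0$. Let $z=\log\frac{1-L}L$, so that $\dot z=2D/(L(1-L))\ge0$. By the AM–GM inequality,

$$\tfrac d{dt}\tilde B^2=2\tilde B\sqrt D\le\frac{L(1-L)}{2M}+M\tilde B^2\dot z.$$

Integrating and using the hypothesis gives $\tilde B(t')^2\le2\tilde B(t_0)^2+2M\int_{t_0}^{t'}\tilde B^2\dot z$. By Grönwall's inequality,

$$\tilde B(t)^2\le2\tilde B(t_0)^2e^{2M(z(t)-z(t_0))}\le2\tilde B(t_0)^2\,(gL(t))^{-2M}.$$

Since $L$ is nonincreasing, the hypothesis also gives $(t-t_0)gL(t)\le M\tilde B(t)^2$. Combining the last two bounds proves the lemma. ∎

The third lemma provides an initial gain $g$.

**Lemma 3.** *Let $y$ be a harmonic of frequency $k$ with $\hat\phi_k\ne0$, and let $g_0=\hat\phi_k^2/(80\beta^2)$. Then $L(1)\le1-g_0$ and $B(1)\le3$. This holds for $m=\infty$, and with high probability for finite $m$.*

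*Proof.* By the law of large numbers we may assume that at time zero $A\le2$, $L\le1+g_0$ and $\mathbb E[V(w)^2]\ge\hat\phi_k^2/4$. Since $|\hat\phi_k|\le\beta$, we have $g_0\le1$, and (3) gives $B(1)\le3$.

Put $b(t)=\int_0^t\sqrt D$ and $b_*=|\hat\phi_k|/(20\beta^2)$. The root mean square displacement of the units is at most $b$. While $b\le b_*$ we also have $\|\dot f\|\le\beta B\sqrt D\le3\beta\sqrt D$. Hence

$$\sqrt D\ge\mathbb E[V(w)^2]^{1/2}\ge\frac{|\hat\phi_k|}2-\beta\|r(0)\|\,b-3\beta^2b\ge\frac{|\hat\phi_k|}4.$$

So $b$ reaches $b_*$ before time one. By then $L$ has dropped by $2\int D\ge|\hat\phi_k|b_*/2=2g_0$. ∎

### 4.1 Harmonics Determined by Their Symmetries

Let $y$ be a harmonic of frequency $k\ge1$. Consider all orthogonal matrices $R$ such that $y\circ R=\chi(R)y$ for a sign $\chi(R)$. Let $\mathcal H_y$ be the space of functions $h\in L^2$ with $h\circ R=\chi(R)h$ for all such $R$. We call $y$ a *ground state* if the only harmonics of frequency at most $k$ in $\mathcal H_y$ are the multiples of $y$.

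One family of examples consists of products of pairwise nonproportional linear forms that change sign under reflection in each of their hyperplanes. Every homogeneous polynomial in $\mathcal H_y$ then vanishes on these hyperplanes, and so is divisible by $y$. Up to normalization, this family contains:

- the sectoral harmonics $\mathrm{Re}(x_1+ix_2)^k$ in every dimension, including $\cos k\theta$ on the circle;
- the parities $x_1\cdots x_k$;
- the Vandermonde products $\prod_{i<j}(x_i-x_j)$.

The determinant and the permanent of a $k\times k$ input matrix are also ground states. Sign changes force each monomial to have odd degree in every row and column. In degree at most $k$ this leaves only the permutation monomials, and row permutations then fix their relative coefficients.

**Theorem 2.** *Let $m=\infty$, let $y$ be a ground state of frequency $k$ on $\mathbb S^d$, and let $\phi$ be any Lipschitz activation with $\hat\phi_k\ne0$. For all $t>1$,*

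$$L(t)\le\frac{80\beta^2}{\hat\phi_k^2}\left(\frac{5(k+4)}{t-1}\right)^{2/(k+6)}.$$

The condition $\hat\phi_k\neq0$ is necessary, as the odd frequencies of the bias-free ReLU in [7] illustrate. Neither the network nor its initialization is given the symmetries.

*Proof.* The map $(a,w)\mapsto(\chi(R)a,Rw)$ preserves $\rho_0$ and takes solutions to solutions. By uniqueness, $f(t)\in\mathcal H_y$, and so do all its components. Since $R=-I$ is a symmetry, only frequencies with the parity of $k$ occur. Thus $f=cy+h$, where $h$ contains only frequencies $k+2$ and above.

We have $p=c(1-c)-\|h\|^2$, and therefore

$$\langle f,r\rangle_{H^1}=\Lambda_kc(1-c)-\|h\|_{H^1}^2\le\Lambda_kp-(\Lambda_{k+2}-\Lambda_k)\|h\|^2.$$

Moreover,

$$\frac{\Lambda_k}{\Lambda_{k+2}-\Lambda_k}=\frac{1+k(k+d-1)}{4k+2d+2}\le\frac k2.$$

Since the integral in (5) is nonnegative, $\int_0^t\|h\|^2\le\frac k2\int_0^tp\le\frac k4B(t)^2$.

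Next, $L=(1-c)^2+\|h\|^2$ and $L+p=1-c$. Eliminating $c$ gives

$$L(1-L)=\|h\|^2+p\,(2L+p).$$

Because $L\le L(0)=1$, we have $|2L+p|=|L+1-c|\le2$. Using $|p|\le B\dot B$, we conclude that

$$\int_0^tL(1-L)\le\Big(1+\frac k4\Big)B(t)^2. \tag{9}$$

Apply Lemmas 2 and 3 with $t_0=1$ and $M=1+k/4$. ∎

### 4.2 Networks of Finite Width

A finite random network has no exact symmetry. In its place we use the slow spectral decay of ReLU-type activations.

We call $\phi$ *regular* if it is even or odd and, for some $s>0$, $|\hat\phi_j|\asymp(1+j)^{-s}$ over all $j$ of that parity. By [3, Appendix D], $|t|$ is regular with $s=(d+3)/2$, and $t|t|$ is regular with $s=(d+5)/2$. Up to a factor of two, these are ReLU without its linear part and squared ReLU without its quadratic part.

In this subsection $\phi$ is regular and $y$ has its parity. On functions of that parity, $K$ is an isomorphism from $H^{s'}$ to $H^{s'+s}$ for every $s'$. We can write $f=K\mu$, where $\mu=\frac12\mathbb E[a(\delta_w\pm\delta_{-w})]$ and the sign matches the parity.

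Fix an integer $N\ge s$, and let $\|\cdot\|_*$ be the norm dual to $C^N$. For $h\in L^2$ of the parity of $\phi$,

$$\|V\mu\|_*\le B\sqrt D,\qquad\|V\cdot K^{-1}h\|_*\le C\|r\|\,\|h\|. \tag{10}$$

The first bound holds because $|V|$ is even and $\mathbb E|aV(w)|\le A\sqrt D$. The second holds because multiplication by a $C^N$ function is bounded on $H^s$.

We also need a version of Ehrling's lemma. Let $\mathcal Q$ be a compact subset of $C(\mathbb S^d)$ whose members are nonzero almost everywhere. For each $\eta>0$ there is a constant $C_\eta$ such that

$$\|h\|\le\eta\|h\|_{H^1}+C_\eta\|Q\cdot Kh\|_* \tag{11}$$

for all $Q\in\mathcal Q$ and all $h\in H^1$ of the parity of $\phi$. Otherwise there would be sequences with $\|h_n\|=1$, $\|h_n\|_{H^1}\le1/\eta$ and $\|Q_nKh_n\|_*\to0$. By Rellich's theorem, a subsequence converges to a pair with $\|h\|=1$ and $Q\,Kh=0$. This contradicts the injectivity of $K$.

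We call $y$ *admissible* if one of the following holds:

- $y$ is a harmonic;
- $y$ is smooth, and $\nu=K^{-1}y$ and $\nabla\nu$ have no common zero.

The second condition is open and dense. Indeed, by the parametric Sard theorem it holds after adding almost any harmonic of a fixed positive frequency of the right parity.

**Theorem 3.** *Let $\phi$ be regular, let $y$ be admissible, and let $0<\alpha<1$. There is $\delta>0$, depending only on $\phi$, $y$ and $\alpha$, with the following property. For each $\kappa\ge1$ there is a constant $C$ such that, with high probability, for every $t_0$ with $L(t_0)\le\delta$,*

$$L(t)\le C\Big(\frac{1+t_0}{t-t_0}\Big)^{\alpha}\qquad\text{for all }t_0<t\le m.$$

*Proof.* Assume (8) and $A(0)\le2\kappa$. Put $\nu=K^{-1}y=\mu+K^{-1}r$. Until the last step, no constant depends on $\kappa$. We first show that

$$\langle r,y\rangle_{H^1}\le C\big(B\sqrt D+\|r\|\,\|r\|_{H^1}\big). \tag{12}$$

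If $y$ is a harmonic of frequency $k$, the left side is $\Lambda_k(p+L)$, and (12) follows from (3). Otherwise define the smooth functions and vector field

$$\psi=\nu-\Delta\nu,\qquad\xi=-\frac{\psi\nabla\nu}{\nu^2+|\nabla\nu|^2},\qquad\omega=\frac{\psi\nu}{\nu^2+|\nabla\nu|^2}+\operatorname{div}\xi.$$

Then $\psi=\omega\nu-\operatorname{div}(\xi\nu)$, so

$$\langle r,y\rangle_{H^1}=\langle V,\psi\rangle=\langle\omega V+\xi\cdot\nabla V,\ \mu+K^{-1}r\rangle.$$

The pairing with $\mu$ is at most $C\,\mathbb E[|aV|+|a\nabla V|]\le CB\sqrt D$. The pairing with $K^{-1}r$ is at most $C\|V\|_{H^{s+1}}\|r\|\le C\|r\|_{H^1}\|r\|$. This proves (12).

Since $\|r\|_{H^1}^2=\langle r,y\rangle_{H^1}-\langle f,r\rangle_{H^1}$, (12) and Young's inequality give

$$\|r\|_{H^1}^2\le C(B\sqrt D+L)-2\langle f,r\rangle_{H^1}.$$

Put $\tilde B=B+\sqrt{t_0}$ and $I=\int_{t_0}^tL$. We integrate, using (8) and $\int_0^{t_0}\langle f,r\rangle_{H^1}\le t_0\|y\|_{H^1}^2/4$. The result is

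$$\int_{t_0}^t\|r\|_{H^1}^2\le C_1\big(\tilde B(t)^2+I\big).$$

In both admissible cases $\nu\ne0$ almost everywhere. So (10) and (11), with $Q=\nu$ and $h=r$, give

$$L\le2\eta^2\|r\|_{H^1}^2+C_\eta\big(B^2D+L^2\big).$$

After time $t_0$ we have $L\le\delta$, and the integral of $D$ is at most $\delta/2$. Hence

$$I\le(2C_1\eta^2+C_\eta\delta)\big(\tilde B(t)^2+I\big).$$

Define $M$ by $\alpha=1/(1+2M)$. Choose $\eta$, and then $\delta\le\frac12$, so that the first factor on the right is at most $M/(1+M)$. Then $I\le M\tilde B(t)^2$, and Lemma 2 applies with $g=\frac12$. Finally, $\|f(0)\|\le\beta A(0)$ and (3) give $\tilde B(t_0)^2\le C(1+t_0)$, where $C$ now depends on $\kappa$. ∎

We can now prove convergence from a random initialization at finite width.

**Theorem 4.** *Let $\phi$ be regular, let $y$ have its parity, and let $0<\alpha<1$. In each of the following cases there is a constant $C$, independent of $m$, such that with high probability*

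$$L(t)\le Ct^{-\alpha}\qquad\text{for all }1\le t\le m.$$

*(a) $y$ is a ground state.*

*(b) $y$ is any harmonic of frequency $k$, and the frequencies below $k$ are removed from $\phi$.*

*(c) $y$ is any admissible target with mean zero, and $\kappa$ is a fixed constant larger than some $\kappa_0(\phi,y,\alpha)$.*

Case (b) is the same as adding to the network a polynomial of degree less than $k$ that is kept optimal during training. It covers ReLU itself for every even $k\ge2$, and squared ReLU for every odd $k\ge3$. In case (c), the scale $\kappa$ does not grow with the width or with the desired accuracy.

*Proof.* (a) Take $\delta$ from Theorem 3. By Theorem 2, the infinite network has loss at most $\delta/2$ at some fixed time $t_0$. By Appendix A, the finite network has $L(t_0)\le\delta$ with high probability. Apply Theorem 3. Here and below, times $t\le2t_0$ are covered by enlarging $C$.

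(b) Apply Lemmas 1 and 3 to the filtered activation, which is still Lipschitz. We keep $K$ for the unfiltered operator. Since $r$ has no frequencies below $k$, we still have $V=Kr$. Let $h=\sum_{j>k}f_j$. Then

$$\langle f,r\rangle_{H^1}=\Lambda_kp-\sum_{j>k}(\Lambda_j-\Lambda_k)\|f_j\|^2,$$

so (3) and (8) give $\int_0^t\|h\|_{H^1}^2\le CB(t)^2$ for $t\le m$.

Write $\mu=Q+K^{-1}h$, where $Q=\sum_{j\le k}\mu_j$ is a polynomial. For $t\ge1$,

$$|\hat\phi_k|\,\|Q\|\ge\|f_k\|\ge\langle f,y\rangle\ge\tfrac12(1-L)\ge\tfrac12g_0.$$

By (10), $\|QV\|_*\le B\sqrt D+C\|r\|\|h\|$. Apply (11) to $r$ and $Q/\|Q\|$, with $\mathcal Q$ the set of unit-norm polynomials of degree at most $k$. Since $\|r\|_{H^1}\le\sqrt{\Lambda_k}\|r\|+\|h\|_{H^1}$, for $\eta\le1/(2\sqrt{\Lambda_k})$ we obtain

$$L\le8\eta^2\|h\|_{H^1}^2+C_\eta\big(B^2D+L\|h\|^2\big).$$

Integration gives, for $1\le t_0\le t\le m$,

$$\int_{t_0}^tL\le\big(C\eta^2+C_\eta L(t_0)\big)B(t)^2. \tag{13}$$

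First fix $\eta$ and take $t_0=1$. Lemma 2 gives $L(t)\le Ct^{-c}$ for some $c>0$. We can therefore choose a smaller $\eta$, and then a constant $t_0$, so that the factor in (13) is at most $M=(1/\alpha-1)/2$. A second application of Lemma 2 gives the exponent $\alpha$.

(c) The threshold $\delta$ of Theorem 3 does not depend on $\kappa$, so it suffices to reach it. For this initial stretch we use the lazy training argument of [13]. We have $\dot r=-\Theta r$, where

$$\Theta=\mathbb E\big[\phi_w\otimes\phi_w+a^2G(w)\big],\qquad G(w)=\sum_XX\phi_w\otimes X\phi_w.$$

The map $G$ is continuous in Hilbert–Schmidt norm. Its uniform average $H$ has eigenvalues $\lambda_j\hat\phi_j^2$. Since $y$ has mean zero, we can fix $\tau$ with $\|e^{-\tau H}y\|\le\sqrt\delta/2$.

Let $t_0=\tau/\kappa^2$. With high probability, at time zero we have $\|f\|\le\kappa^{-1}$, $\|\kappa^{-2}\mathbb E[a^2G]-H\|\le\kappa^{-1}$ and $\mathbb E[a^4]\le4\kappa^4$. By (3), the root mean square displacement of the units up to time $t_0$ is $O(1/\kappa)$. The uniform continuity of $G$ and the Cauchy–Schwarz inequality then give $\|\kappa^{-2}\Theta-H\|\le\epsilon_\kappa$ on $[0,t_0]$, where $\epsilon_\kappa\to0$ as $\kappa\to\infty$. By Duhamel's formula,

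$$\|r(t_0)-e^{-\tau H}y\|\le\kappa^{-1}+2\tau\epsilon_\kappa.$$

Hence $L(t_0)\le\delta$ when $\kappa$ is large enough. ∎

### 4.3 Convergence Time in High Dimension

Inequality (9) does not involve $d$. Once the loss has dropped by a constant, reaching any fixed accuracy therefore multiplies the elapsed time by only a constant. This leads to sharp convergence times.

Fix $k\ge3$, and let $y$ be the normalized parity $x_1\cdots x_k$. Take $\phi(t)=\sigma(\sqrt{d+1}\,t)$, so that preactivations have unit variance. We assume that $\sigma$ is Lipschitz and that

$$\gamma=\int\sigma(z)\,\mathrm{He}_k(z)\,\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz\neq0,$$

where $\mathrm{He}_k$ is the monic Hermite polynomial. ReLU qualifies for even $k$. The shifted ReLU $\max(z-b,0)$ qualifies whenever $\mathrm{He}_{k-2}(b)\ne0$.

**Theorem 5.** *Let $m=\infty$ and $T_d=d^{k/2-1}(\log d)^{-(k-1)/2}$. There are constants $c,C>0$, depending only on $k$ and $\sigma$, such that $L(cT_d)\to1$ as $d\to\infty$, and for all large $d$,*

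$$L(t)\le C\,(T_d/t)^{2/(k+6)}\qquad\text{for all }t>0.$$

*Proof.* Appendix B shows that $L(cT_d)\to1$. It also gives a constant $g>0$ and a time $t_1\le CT_d$ with $L(t_1)\le1-g$. By (3), $B(t_1)^2\le2+t_1$. Now apply Lemma 2 to (9), starting from $t_1$. Times of order at most $T_d$ are covered by $L\le1$. ∎

Thus every fixed loss in $(0,1)$ is reached at a time of order $T_d$. Appendix B also shows that $\hat\phi_k^2\Lambda_k\asymp d^{1-k}$, so the linearization of the same network needs time of order $d^{k-1}$.

## 5 Discussion

The two main conclusions of the linear theory fare differently under feature learning. Regularization of the power spectrum survives, in the time-averaged form of Theorem 1, and it is strong enough to force global convergence. The convergence times do not survive: on parities, the network is faster than its linearization by more than a factor of $d^{k/2}$.

Several questions remain open. We have not shown that an arbitrary harmonic is learned at $\kappa=1$ when lower frequencies are available to the network. Those frequencies enter the entropy balance with the unfavorable sign, and symmetry, filtering and a larger $\kappa$ are three ways around them. We have not determined the sharp dependence on $k$ in fixed dimension, or how the width in Theorem 4 must grow with $d$. Finally, the identity uses normalized weights. Without normalization, the corresponding calculation weights each unit by $|w|^2$, which changes during training.

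# Appendix

## A The infinite-width flow

We recall the standard coupling argument [19], to confirm that it applies to Lipschitz activations and Gaussian output weights.

Fix a time horizon, and let $f,f'$ be two paths that are continuous in $L^2$ and bounded in $H^1$. Let $(a,w)$ and $(a',w')$ solve (2) from the same initial point, with residuals $y-f$ and $y-f'$. Both $|a|$ and $|a'|$ are at most $|a(0)|+C$. By Section 3.2, in this range the two vector fields have Lipschitz constant $C(1+|a(0)|)$, and they differ by at most $C(1+|a(0)|)\|f-f'\|$. Grönwall's inequality gives

$$\|a\phi_w-a'\phi_{w'}\|\le Ce^{C|a(0)|}\int_0^t\|f-f'\|. \tag{14}$$

Since $e^{C|a(0)|}$ is integrable, Picard iteration gives a unique local solution for $m=\infty$. The solution is global because $\|f\|_{H^1}\le\beta A$ and $A^2$ grows at most linearly. It is continuous in $H^1$ by dominated convergence.

Now let $f$ be this solution and $f'$ the network of width $m$. Let $\bar f$ be the average of $m$ units that start where those of $f'$ do, but are driven by $y-f$. These units are independent, so $\|\bar f-f\|^2$ has expectation $O(1/m)$, uniformly over the time horizon. With high probability, averaging (14) gives

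$$\|f'-f\|\le\|\bar f-f\|+C\int_0^t\|f'-f\|.$$

By Grönwall's inequality, $\|f'(t)-f(t)\|\to0$ in probability for each fixed $t$.

## B The initial phase for parities

Put $n=d+1$, $v=(w_1,\dots,w_k)$ and $P(w)=v_1\cdots v_k$, and assume that $n$ is large. Constants depend only on $k$ and $\sigma$. Functions in $\mathcal H_y$ depend only on the first $k$ coordinates and are odd in each of them. The operator $K$ preserves $\mathcal H_y$, and $f,r\in\mathcal H_y$ at all times.

### B.1 Estimates for the convolution

**Lemma 4.** *Let $h\in\mathcal H_y$.*

*(i) $|Kh|+|\nabla Kh|\le C\|h\|$ on $\mathbb S^d$.*

*(ii) For $|v|\le\frac12$ we have $Kh=P\,W_h(v)$, where $|W_h|+|\nabla_vW_h|\le C\|h\|$.*

*(iii) $Ky=\gamma_nP$, where $\gamma_n\to\gamma$. In particular $|\hat\phi_k|\asymp n^{-k/2}$.*

*Proof.* (i) We have $\|\phi_w\|\le C$. The derivative of $\phi_w$ in a unit direction $e$ has norm at most $\mathrm{Lip}(\sigma)\|\sqrt n\,e^Tx\|=\mathrm{Lip}(\sigma)$.

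(ii) Let $z=\sqrt n(x_1,\dots,x_k)$, and write $\sqrt n\,w^Tx=v^Tz+\sqrt{1-|v|^2}\,\zeta$. The vector $\xi=(z,\zeta)$ has density

$$\pi_n(\xi)\propto(1-|\xi|^2/n)_+^{(n-k-3)/2}.$$

Therefore

$$Kh(v)=\iint h(z)\,\sigma(s)\,\frac1{\sqrt{1-|v|^2}}\,\pi_n\Big(z,\frac{s-v^Tz}{\sqrt{1-|v|^2}}\Big)\,dz\,ds.$$

For $|v|\le\frac12$, a derivative in $v$ of order $j\le k+1$ multiplies the density in this integral by a factor of size at most $C(1+|\xi|)^{2j}(1-|\xi|^2/n)^{-j}$. We also have $|\sigma(s)|\le C(1+|\xi|)$ and, for large $n$,

$$(1-|\xi|^2/n)^{-2k-2}\pi_n(\xi)\le Ce^{-|\xi|^2/4}.$$

By the Cauchy–Schwarz inequality, all derivatives of $Kh$ up to order $k+1$ are bounded by $C\|h\|$. Since $Kh$ is odd in each $v_i$, the claim holds with

$$W_h(v)=\int_{[0,1]^k}(\partial_1\cdots\partial_kKh)(\tau_1v_1,\dots,\tau_kv_k)\,d\tau.$$

(iii) By the Funk–Hecke theorem, $Ky$ is a multiple of $P$. Also $y=(1+o(1))z_1\cdots z_k$, and $\pi_n$ tends to the standard Gaussian density. For fixed $v$, dominated convergence shows that $Ky(v)$ tends to its Gaussian value. Gaussian integration by parts identifies that value as $\gamma v_1\cdots v_k$. ∎

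Replacing $(\sigma,a)$ by $(-\sigma,-a)$ if needed, we assume $\gamma>0$. For each unit let $u=aP(w)$, so that $\langle f,y\rangle=\gamma_n\mathbb E[u]$. Since $\|r\|\le1$, every unit satisfies $|a(t)|\le|a(0)|+Ct$.

For $|v|\le\frac12$ we have $V=PW$, where $W=\gamma_n-W_f$ and $|W|+|\nabla_vW|\le C$. From $\dot v=a(I-vv^T)\nabla_vV$ we obtain

$$\tfrac d{dt}a^2=2uW,\qquad\tfrac d{dt}v_i^2=2u\,\big(W+O(|v|)\big). \tag{15}$$

### B.2 No progress before time $cT_d$

Let $\ell$ be a large constant multiple of $\sqrt{\log n}$, so that all but a fraction $n^{-k}$ of the units start with $|a|\le\ell$ and $|v|\le\ell/\sqrt n$. As long as such a unit satisfies twice these bounds,

$$|\dot a|\le C(\ell/\sqrt n)^k,\qquad\big|\tfrac d{dt}|v|^2\big|\le C\ell\,(\ell/\sqrt n)^k.$$

The doubled bounds therefore hold until a small constant times $n^{k/2-1}\ell^{1-k}$, that is, until a time $cT_d$. During this period these units have $u=o(1)$ uniformly. The remaining units contribute at most $n^{-k/2}+Ctn^{-k}=o(1)$ to $\mathbb E|u|$. Hence $L(cT_d)\ge1-2\langle f,y\rangle=1-o(1)$.

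### B.3 A constant gain by time $CT_d$

We choose a small constant $\varrho\le\frac12$, and later a smaller constant $\delta\le\varrho$. Let $t_1$ be the first time at which $\|f\|=\delta$, with $t_1=\infty$ if there is none. We consider only times $t\le\min\{t_1,n^k\}$.

**Units with $|v|\le\varrho$.** For small $\varrho$, Lemma 4 and (15) give $W\ge\gamma/2$ and

$$\tfrac d{dt}v_i^2=\omega_iu,\qquad\gamma\le\omega_i\le3\gamma. \tag{16}$$

Euler's identity gives $|P|\le C|v||\nabla P|$ in this region. So, for small $\varrho$,

$$\dot u=P^2W+a^2\big(W|\nabla P|^2+P\,\nabla P\cdot\nabla W\big)\ge0.$$

A unit thus passes through at most two phases. In the first, $u<0$ and every $v_i^2$ decreases. In the second, $u\ge0$ and the $v_i^2$ increase at comparable rates.

Call a unit *typical* if $|v(0)|\le\varrho/2$. Suppose a typical unit reaches $|v|=\varrho$. Then $|v|^2$ has grown by at least $3\varrho^2/4$ in its second phase, so (16) gives $v_i^2\ge\varrho^2/(4k)$ for every $i$. At that moment the unit lies in

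$$\mathcal R=\{aP>0,\ |P|\ge c_0\},\qquad c_0=\big(\varrho^2/(4k)\big)^{k/2}.$$

**Units in $\mathcal R$.** By symmetry consider $a>0$ and $P\ge c_0$. For small $\delta$, Lemma 4(i) gives

$$\dot a\ge\gamma_nc_0-C\delta\ge\gamma c_0/2.$$

On the level set $P=c_0$, the AM–GM inequality gives

$$|\nabla P|^2=P^2\Big(\sum_iv_i^{-2}-k^2\Big)\ge c_0^2\big(kc_0^{-2/k}-k^2\big)\ge c_0^2.$$

Hence $\dot P\ge a|\nabla P|(\gamma_n|\nabla P|-C\delta)>0$ there. So no unit leaves $\mathcal R$.

**The output correlates with the target.** Every typical unit lies in $\{|v|\le\varrho\}$ or in $\mathcal R$. In both regions $|Kf(w)|\le C_1\|f\||P(w)|$, with $C_1$ independent of $\delta$. Typical units also satisfy $u\ge-|u(0)|$, and $\mathbb E|u(0)|=o(1)$. The other units form an exponentially small fraction, so they contribute $o(1)$ to $\mathbb E|a|$. It follows that

$$\|f\|^2=\mathbb E[a\,Kf(w)]\le\|f\|\big(C_1\mathbb E|u|+o(1)\big),\qquad\langle f,y\rangle=\gamma_n\mathbb E|u|-o(1). \tag{17}$$

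Thus $\langle f,y\rangle\ge c_1\|f\|-o(1)$ with $c_1=\gamma/(2C_1)$. We require $\delta\le c_1$.

**The time $t_1$.** Let $\ell$ now be a small constant multiple of $\sqrt{\log n}$. Then a fraction at least $n^{-1/4}$ of the units start with $a$ and all $\sqrt n\,v_i$ in $[\ell,2\ell]$. These units are typical and have $u>0$.

While such a unit has $|v|\le\varrho$, it keeps $a\ge\ell$. By (16), the quantity $S=\min_iv_i^2$ satisfies $\dot S\ge\gamma\ell S^{k/2}$ almost everywhere. The unit therefore enters $\mathcal R$ by time $Cn^{k/2-1}\ell^{1-k}\le CT_d$. From then on $P\ge c_0$ and $a$ grows at least linearly. By (17),

$$\delta\ge\langle f,y\rangle\ge c\,n^{-1/4}(t-CT_d)-o(1)\qquad\text{for }t\le\min\{t_1,n^k\}.$$

Since $k\ge3$, we have $n^{1/4}=o(T_d)$, and so $t_1\le CT_d$. At that time, for large $n$,

$$1-L(t_1)=2\langle f,y\rangle-\delta^2\ge c_1\delta-o(1)\ge c_1\delta/2.$$

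This is the constant gain used in the proof of Theorem 5. ∎
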